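# Diffusion Path Samplers Converge with Any Number of Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion path sequential Monte Carlo (DPSMC) samples from an unnormalised density by integrating a diffusion whose score is estimated with $N$ auxiliary particles. The Kullback–Leibler guarantee of Young et al. (2026) contains the mean-squared score error as an uncontrolled term. This term can be of order $1/N$ even when the particles are exact posterior samples. We remove it. For smooth targets that are strongly log-concave outside a ball, we prove an end-to-end bound for every $N\ge1$, for all three DPSMC dynamics, with control variates and adaptive resampling. For the Ornstein–Uhlenbeck and stochastic interpolant dynamics, the error after $K$ steps is the initialisation error plus $\tilde O(1/K)$, even with one particle and one Metropolis-adjusted Langevin move per step. For an Ornstein–Uhlenbeck variant we prove a second bound, which needs neither convexity nor mixing and whose particle term is $O(N^{-2})$.

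## 1 Introduction

Many tasks in statistics and physics require samples from a density $\pi\propto e^{-V}$ on $\mathbb R^d$ whose normalising constant is unknown. Diffusion-based samplers reach $\pi$ through its Gaussian-smoothed versions, and must estimate their scores on the way. The DPSMC sampler of Young, Cordero-Encinar, Reich, Duncan and Akyildiz [1] does this with $N$ weighted particles that are carried from one time step to the next.

Theorem 1 of [1] bounds the divergence between $\pi$ and the output law $p_1$ after $K$ steps. It covers the Ornstein–Uhlenbeck time reversal (OU), stochastic interpolant dynamics (SI) and diffusion-annealed Langevin dynamics (DALD). For SI it reads

$$\mathrm{KL}(\pi\|p_1)\lesssim \frac{dL^2}{K}+\varepsilon_{\rm score}^2,\qquad \varepsilon_{\rm score}^2=\frac1K\sum_k\mathbb E\,|S_k-\nabla\log\mu_{t_k}(X_k)|^2 .$$

Here $S_k$ is the particle estimate of the score, and $L$ is a Lipschitz constant of the scores. The last term is assumed to be small, and a finite-particle bound is left open in [1]. Estimating that term would settle only part of the problem, since in general it does not fall below order $1/N$ (Remark 1).

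We show that the accuracy of the output is not limited by $\varepsilon^2_{\rm score}$. Our contributions are as follows.

**(C1)** We prove a KL bound with no score-error term for all three dynamics and every $N\geq1$ (Theorem 1).

**(C2)** We verify its hypotheses for the Metropolis-adjusted Langevin algorithm (MALA) under the two assumptions on $\pi$ made in [1]. For a fixed target, the certified cost of KL error $\varepsilon^2$ with OU or SI falls from order $\varepsilon^{-4}$ at best to $\tilde O(\varepsilon^{-2})$ (Corollary 1).

**(C3)** For OU dynamics with the denoising identity, we prove a bound that holds for arbitrary invariant moves and without convexity. Its particle term is $O(N^{-2})$, uniformly in the number of resampling steps (Theorem 2).

**Notation.** We use $|\cdot|$ for the Euclidean norm and write $\rho(f)=\int f\,d\rho$ and $\|f\|_\rho=\rho(f^2)^{1/2}$. The symbol $\tilde O$ hides logarithmic factors.

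## 2 Technical Background

**Diffusion path.** Take an increasing schedule $\lambda_t\in[0,1]$ with $\lambda_1=1$, and set

$$\beta_t=\sqrt{\lambda_t},\qquad \omega_t=\sqrt{1-\lambda_t},\qquad s_t=\beta_t^2/(\sigma^2\omega_t^2).$$

Let $\mu_t$ be the law of $\beta_tY+\omega_tZ$, with $Y\sim\pi$ and $Z\sim\nu=\mathcal N(0,\sigma^2\mathbf I)$ independent. For any $\gamma>0$, the solution of

$$dX_t=[b_t(X_t)+\gamma\nabla\log\mu_t(X_t)]\,dt+\sqrt{2\gamma}\,dW_t,\qquad X_0\sim\mu_0,\tag{1}$$

has marginals $\mu_t$ [1, Appendix D.3; 2]. The velocity is

$$b_t(x)=\mathbb E[\dot\beta_tY+\dot\omega_tZ\mid\beta_tY+\omega_tZ=x]=\frac{\dot\beta_t}{\beta_t}\big(x+\sigma^2\nabla\log\mu_t(x)\big).$$

**Score formulae.** The posterior of $Y$ given the value $x$ is

$$\varrho_{t,x}(y)\propto\pi(y)\exp\big(-|x-\beta_ty|^2/(2\sigma^2\omega_t^2)\big),$$

and we call its mean $m_t(x)$. For any matrix $\mathbf A_t$, [1, Proposition A.1] gives

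$$\nabla\log\mu_t(x)=\varrho_{t,x}(\phi_{t,x}),\qquad\phi_{t,x}(y)=\mathbf A_t\frac{\beta_ty-x}{\sigma^2\omega_t^2}-(\mathbf I-\mathbf A_t)\frac{\nabla V(y)}{\beta_t}.\tag{2}$$

The denoising identity is the case $\mathbf A_t=\mathbf I$. The mixed identity is the case $\mathbf A_t=\omega_t^2\mathbf I$. With $j(y)=y/\sigma^2-\nabla V(y)$ and $J_t(x)=\varrho_{t,x}(j)$, it yields

$$\nabla\log\mu_t(x)=-x/\sigma^2+\beta_tJ_t(x),\qquad b_t=\sigma^2\dot\beta_tJ_t.\tag{3}$$

### 2.1 Related Work

**Error bounds for diffusion samplers.** The analysis in [1] builds on [3, 4]. Later work sharpens the discretisation error [5, 6] or the propagation of score error [7], but still measures the estimator by its $L^2$ error. Reverse diffusion Monte Carlo methods [8, 9] make that error small by drawing many posterior samples at each step. Strasman et al. [10] give finite-particle bounds for a different problem, the guidance of a pretrained diffusion.

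**Averaging.** Grenioux et al. [11] reuse their inner chains between steps. The closest idea to ours is that of Cordero-Encinar et al. [12], who let a fast auxiliary diffusion average the score in a multiscale system. Das, Nagaraj and Raj [13] showed that conditionally unbiased gradient noise is absorbed by the injected Gaussian; see also [14, 15]. We use this effect too. The noise in DPSMC, however, is biased, dependent over time, and coupled to the trajectory through weighting and resampling.

**Spectral gaps.** Our MALA bound follows the close-coupling method [16]. Global gaps for MALA under strong log-concavity were obtained in [17, 18].

## 3 Diffusion Path Sequential Monte Carlo

**Dynamics.** Let $h=1/K$ and $t_k=kh$, and abbreviate $\beta_{t_k}$ to $\beta_k$, and so on. Given a score estimate $S_k$ and independent standard Gaussians $Z_k$, the updates of [1] are the following.

- **OU:** $\beta_t=e^{-T(1-t)}$, $\gamma=\sigma^2T$, and
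$$X_{k+1}=e^{hT}X_k+2\sigma^2(e^{hT}-1)S_k+\sigma\sqrt{e^{2hT}-1}\,Z_k.$$
- **SI:** $\beta_t=\sin(\pi t/2)$, $\gamma=\sigma^2$, and
$$X_{k+1}=X_k+h\big[(\dot\beta_k/\beta_k)(X_k+\sigma^2S_k)+\gamma S_k\big]+\sqrt{2\gamma h}\,Z_k.$$
- **DALD:** $\beta_t=\sin(\pi t/2)$, $\gamma=1/\epsilon\ge1$, and
$$X_{k+1}=X_k+h\gamma S_k+\sqrt{2\gamma h}\,Z_k.$$

We draw $X_0\sim p_0$. For OU, $p_0$ is arbitrary, for example the output of a Langevin-within-Langevin phase. For SI and DALD, $p_0=\nu$ and $S_0=-X_0/\sigma^2$. At $k=0$ the singular SI term is read in its denoising form $\dot\beta_0\sum_iw_0^iY_0^i$.

**Auxiliary particles.** Write $\rho_k=\varrho_{t_k,X_k}$, and let $\hat\rho_k=\sum_{i=1}^Nw_k^i\delta_{Y_k^i}$ be the weighted ensemble. The initial particles are independent draws from $q_0(\cdot\mid X_0)$, with normalised weights computed in any way from these draws. The score estimate is $S_k=\hat\rho_k(\phi_{t_k,X_k})$. Once $X_{k+1}$ is drawn, the ensemble is updated in three stages.

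1. **Resample**, if a rule based on the current ensemble says so. Resampling produces equally weighted particles whose empirical measure has conditional mean $\hat\rho_k$.
2. **Reweight** each particle in proportion to $G_{k+1}=\rho_{k+1}/\rho_k$.
3. **Move** each particle with a $\rho_{k+1}$-invariant kernel $\mathsf K_{t_{k+1},X_{k+1}}$.

This is Algorithm 1 of [1] with the time-reversed backward kernels used there. It includes stratified resampling triggered by the effective sample size.

**Terminal steps.** In [1, Appendix E], the particle system is halted near $t=1$ and the target score is used instead. We do this at a deterministic level $\zeta$. Let $k_*$ be the first index with $\omega_k^2<\zeta$, and set $S_k=-\nabla V(X_k)$ for $k\ge k_*$.

## 4 Theoretical Analysis

The first two assumptions are those of [1].

**Assumption 1.** $\nabla V$ is $L_\pi$-Lipschitz and $M_2=\mathbb E_\pi|Y|^2<\infty$.

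**Assumption 2.** $\nabla^2V(y)\succeq m_\pi\mathbf I$ for $|y|\ge R$, for some $m_\pi>0$.

The next two concern the design of the sampler.

**Assumption 3.** The schedule $\mathbf A_t$ is deterministic, with $\|\mathbf A_t\|_{\rm op}\le c_{\mathbf A}\omega_t^2$ and $\|\mathbf I-\mathbf A_t\|_{\rm op}\le c_{\mathbf A}\beta_t^2$.

**Assumption 4.** There are $g\in(0,1]$ and $\kappa\ge0$ such that:

- (a) each $\mathsf K_{t,x}$ has norm at most $1-g$ on the centred functions in $L^2(\varrho_{t,x})$;
- (b) outside a set of $x$ of $\mu_0$-measure at most $K^{-10}$, the law $q_0(\cdot\mid x)$ gives mass at most $1/(NK)$ to $\{y:q_0(y\mid x)>e^\kappa\varrho_{0,x}(y)\}$.

Constants $c,C,C_0,\dots$ depend only on $L_\pi,m_\pi,R,\sigma,T,c_{\mathbf A}$ and an upper bound on $M_2/d$. When $q_0$ is Gaussian they may also depend on its variance. They do not depend on $d,N,K,\epsilon,g$ or $\kappa$.

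Assumptions 3 and 4 place no further restriction on the target.

**Proposition 1 (Design choices).** *Under Assumptions 1 and 2, the following hold.*

1. *The mixed identity and the optimal scalar, diagonal and matrix schedules of [1] satisfy Assumption 3.*
2. *For $\eta_0\le c$, one MALA step of size $\eta_0\omega_t^2/d$ satisfies Assumption 4(a) with $g=c\eta_0/d$.*
3. *The choice $q_0=\mathcal N(0,\tilde\sigma^2\mathbf I)$ satisfies Assumption 4(b) with $\kappa=C(d+\log NK)$. After $C(d+\log NK)/g$ preliminary moves with $\mathsf K_{0,X_0}$, one can take $\kappa=\log2$.*

The proof is in Appendix B. From now on, $\Gamma=1$ for OU and SI, and $\Gamma=1/\epsilon$ for DALD. We take $K\ge3$, put

$$\ell=\kappa+\log(NK),\qquad D=d+\ell,$$

and require, for a sufficiently large $C_0$, that

$$C_0\frac{\Gamma D\ell}{g^2K}\le\zeta\le\frac{1-\lambda_0}2.\tag{4}$$

We compare three laws of a path $(x_0,\dots,x_K)$:

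- $P$, the diffusion (1) observed on the grid;
- $Q$, the DPSMC trajectory with the particles integrated out;
- $Q^\star$, the same discretisation run with exact scores.

**Proposition 2 (Comparison with exact scores).** *Under Assumptions 1–4 and (4), there is a set of paths $\mathcal A\subset\{\max_k|x_k|\le C\sqrt D\}$ with $P(\mathcal A^c)\le2K^{-10}$ and*

$$\log\mathbb E_{Q^\star}\Big[\mathbf 1_{\mathcal A}\frac{dQ^\star}{dQ}\Big]\le C\Gamma\big(\zeta+D\zeta^{3/2}\big).$$

The proof is in Appendix C. It does not show that the random measure $\hat\rho_k$ is close to $\rho_k$, which is false for small $N$. It shows instead that the *mean* of $\hat\rho_k$ given the trajectory is close to $\rho_k$. The fluctuation around that mean then enters only at second order in the step size. This leads to the main result.

**Theorem 1.** *Under Assumptions 1–4 and (4), for every $N\ge1$, the law $p_1$ of $X_K$ satisfies*

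$$\mathrm{KL}(\pi\|p_1)\le3\mathcal E_0+C\Gamma\big(\zeta+D\zeta^{3/2}\big).$$

*Here $\mathcal E_0=\mathrm{KL}(\mu_0\|p_0)$ for OU, $\mathcal E_0=0$ for SI, and $\mathcal E_0=\epsilon(M_2+\sigma^2d)$ for DALD.*

The proof is in Appendix D. Inserting Proposition 1 and taking the smallest $\zeta$ in (4) gives explicit rates.

**Corollary 1.** *Let Assumptions 1 and 2 hold, make the choices of Proposition 1 with $\eta_0=c$, and let $K$ be large enough for (4). With one MALA step per iteration and Gaussian initial particles,*

$$\mathrm{KL}(\pi\|p_1)\le3\mathcal E_0+\tilde O\big(\Gamma^2d^4K^{-1}+\Gamma^{5/2}d^7K^{-3/2}\big).$$

*With $d$ MALA steps per iteration and the preliminary moves, the bounds for OU, SI and DALD are, respectively,*

$$\begin{aligned}
(i)\quad&\mathrm{KL}(\pi\|p_1)\le3\,\mathrm{KL}(\mu_0\|p_0)+\tilde O\Big(\frac dK+\frac{d^{5/2}}{K^{3/2}}\Big),\\
(ii)\quad&\mathrm{KL}(\pi\|p_1)\le\tilde O\Big(\frac dK+\frac{d^{5/2}}{K^{3/2}}\Big),\\
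(iii)\quad&\mathrm{KL}(\pi\|p_1)\le3\epsilon(M_2+\sigma^2d)+\tilde O\Big(\frac d{K\epsilon^2}+\frac{d^{5/2}}{K^{3/2}\epsilon^{5/2}}\Big).
\end{aligned}$$

*All these bounds hold for every $N\ge1$.*

Up to logarithms and constants, the leading terms in (i)–(iii) are those that [1, Theorem 1] gives for *exact* scores.

**Remark 1.** No estimate of $\varepsilon_{\rm score}^2$ can give these rates. Take the mixed identity and a target that is not a translate of $\nu$, so that $j$ is not constant. Suppose the moves draw exact independent posterior samples. The weights are fixed before the move, so the conditional mean-squared error of $S_k$ is

$$\lambda_k\sum_i(w_k^i)^2\operatorname{Tr}\operatorname{Cov}_{\rho_k}(j)\ \ge\ \frac{\lambda_k}N\operatorname{Tr}\operatorname{Cov}_{\rho_k}(j).$$

Summing over $t_k\in[1/4,1/2]$ gives $\varepsilon^2_{\rm score}\ge c_\pi/N$ for all large $K$, with $c_\pi>0$. To certify error $\varepsilon^2$, the theorem of [1] therefore needs both $N$ and $K$ of order at least $\varepsilon^{-2}$. For OU and SI, Corollary 1 needs only $N=1$ and $K=\tilde O(\varepsilon^{-2})$.

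**A bound without mixing.** Part (i) of [1, Theorem 1] uses only Assumption 1. We now treat that setting for a variant of the OU scheme.

In the stochastic localisation variables $s=s_t$ and $U=\beta_tX/(\sigma^2\omega_t^2)$ [19], the OU time reversal has the law of $sY+W_s$. The posterior is proportional to $\pi(y)e^{\langle U,y\rangle-s|y|^2/2}$. On a grid $0\le s_0<\dots<s_K$ with increments $\Delta_k$, use the Euler step

$$U_{k+1}=U_k+\Delta_k\hat m_k+\sqrt{\Delta_k}\,Z_k.\tag{5}$$

Here $\hat m_k$ is the ensemble mean computed *after* the resampling stage, which corresponds to the denoising identity. The initial weights are proportional to $G_0=\rho_0/q_0$. There is no halting, and the output is $U_K/s_K+Z_K/\sqrt{s_K}$.

**Theorem 2.** *Let Assumption 1 hold, let $G_0\le B$, and let $N\ge100B$. For arbitrary invariant move kernels, and with an absolute constant $C$,*

$$\mathrm{KL}(\pi\|p_1)\le C\Big[\mathrm{KL}(\mu_0\|p_0)+\frac{B^2}{N^2}+\sum_{k<K}\min\Big\{\Delta_kM_2,\frac{d^2\Delta_k^2}{s_k^2}\Big\}\Big]+\frac{L_\pi d}{2s_K}.$$

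The proof is in Appendix E. For example, take $s_0=0$, so that $U_0=0$ and the first term vanishes. Use a geometric grid from $s_1=1/(KM_2)$ to $s_K=KL_\pi$. If $K-1\ge\log(K^2L_\pi M_2)$, then

$$\mathrm{KL}(\pi\|p_1)\le C\Big[\frac{B^2}{N^2}+\frac{d^2\log^2(KL_\pi M_2)}K\Big].$$

## 5 Discussion

DPSMC does not need accurate score estimates. When the moves have a spectral gap, refining the time grid removes the particle error for any fixed ensemble size. Without a gap, the particle number enters the bound for the OU variant only through the initial importance sampling step.

**Limitations and future work.** The constants in Theorem 1 can be exponential in $L_\pi^2R^2/m_\pi$, and $B$ in Theorem 2 can be exponential in $d$. Under Assumption 1 alone, exponential cost is unavoidable for any sampler [20]. We do not claim that DPSMC outperforms MALA run directly on $\pi$. The halting term $D\zeta^{3/2}$ is of lower order in $K$, but has worse dimension dependence than the leading term. Finally, we treat the non-interacting sampler with a fixed halting level. Control variates, step sizes and halting times learned from the running particles are not covered.

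## Organisation of the appendix

Appendix A collects regularity estimates. Appendices B–E prove the results in the order in which they were stated.

In Appendices A–D we write $\tau=\Gamma/K$ and $[x]=|x|+\sqrt d$. Condition (4) says that $\tau D\ell/g^2\le\zeta/C_0$. In particular, $\tau\le1$ and $K\ge C_0D/g^2$. The constant $C_0$ is chosen last.

## A Regularity of the Diffusion Path

**Lemma A.1.** *Under Assumptions 1 and 2, the following hold.*

*(a) For $t<1$, $\varrho_{t,x}$ satisfies log-Sobolev and Poincaré inequalities with constant $C\omega_t^2$. Hence a centred, 1-Lipschitz real function $f$ satisfies $\varrho_{t,x}(e^{uf})\le e^{C\omega_t^2u^2}$ for all $u$. Also, for $p\ge2$,*

$$\varrho_{t,x}(|y-m_t(x)|^p)^{1/p}\le C\omega_t\sqrt{d+p},\qquad\mu_t(|x|^p)^{1/p}\le C\sqrt{d+p}.$$

*(b) $|J_t(x)|+|m_t(x)|\le C[x]$ and $|x-\beta_tm_t(x)|\le C\omega_t^2[x]$.*

*(c) With $J_1=j$,*

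$$|J_t(x)-J_{t'}(x')|\le C|x-x'|+C[x]\,|\beta_t-\beta_{t'}|^{1/2}.$$

*In particular, $|\nabla\log\mu_t(x)+\nabla V(x)|\le C\omega_t[x]$.*

*Proof.* (a) We use a bounded perturbation, as in [21]. Let $\chi$ be the radial function with $\chi(0)=0$ whose radial derivative is $2L_\pi r$ for $r\le R$ and $(2L_\pi R-m_\pi(r-R)/2)_+$ for $r\ge R$. Then $\chi$ and $\nabla\chi$ are bounded by $C$, and $V+\chi$ is $m_\pi/2$-strongly convex.

Adding $\chi$ to the potential of $\varrho_{t,x}$ therefore makes it strongly convex with constant $m_\pi/2+s_t\ge c\omega_t^{-2}$. The Bakry–Émery criterion, the Holley–Stroock perturbation lemma and Herbst's argument [22] give the claims about $\varrho_{t,x}$. They also apply to $\pi$, which gives the claim about $\mu_t$.

(b) We have $\nabla_x\varrho_{t,x}(f)=\beta_t\sigma^{-2}\omega_t^{-2}\operatorname{Cov}(f(Y),Y)$. By Cauchy–Schwarz and the Poincaré inequality, $J_t$ and $m_t$ are $C$-Lipschitz. By Jensen's inequality,

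$$\mu_t(|J_t|^2+|m_t|^2)\le\pi(|j|^2)+M_2\le Cd,$$

where we used $\pi(|\nabla V|^2)\le L_\pi d$. These two facts give the first bound. The second follows from (3) and $x-\beta_tm_t(x)=-\sigma^2\omega_t^2\nabla\log\mu_t(x)$.

(c) Differentiating in $\beta$ gives $\partial_\beta J=\operatorname{Cov}(j(Y),\Psi(Y))$, where

$$\sigma^2\nabla\Psi(y)=(1+\beta^2)\omega^{-4}(x-\beta y)-\beta\omega^{-2}y.$$

By (a) and (b), the $L^2$ norm of $\nabla\Psi$ is at most $C\omega^{-3}[x]$. The Poincaré inequality then gives $|\partial_\beta J|\le C[x]/\sqrt{1-\beta^2}$, and we integrate in $\beta$. The endpoint is included because (a) and (b) imply $J_t(x)\to j(x)$ as $t\to1$. The last claim follows from (3) and $1-\beta_t\le\omega_t^2$. ∎

By (3), the drift of (1) is $C\Gamma$-Lipschitz and bounded by $C\Gamma[x]$. Minkowski's inequality gives, for the solution of (1),

$$(\mathbb E|X_t-X_{t_k}|^p)^{1/p}\le C\sqrt{\tau(d+p)},\qquad t\in[t_k,t_{k+1}].\tag{6}$$

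**Lemma A.2.** $\mathrm{KL}(P\|Q^\star)\le\mathcal E_0+C\Gamma\tau d$.

*Proof.* Interpolate the exact-score scheme in continuous time, freezing the score for OU and the whole drift for SI and DALD. By Girsanov's theorem, the divergence is at most $\mathrm{KL}(\mu_0\|p_0)$ plus $1/(4\gamma)$ times the integrated mean-squared difference of the drifts along (1).

By (3), (6) and Lemma A.1, the error from freezing has mean square at most $C\Gamma^2\tau d$. DALD also omits $b_t$, which adds at most

$$\frac\epsilon2\int_0^1\mathbb E|b_t(X_t)|^2dt\le\frac\epsilon2\int_0^1(\dot\beta_t^2M_2+\dot\omega_t^2\sigma^2d)\,dt\le\epsilon(M_2+\sigma^2d).\qquad∎$$

## B Design Choices (Proof of Proposition 1)

**Control variates.** The mixed identity has $c_{\mathbf A}=1$. Let $\mathcal I_\pi=\pi(\nabla V\nabla V^\top)=\pi(\nabla^2V)$. The Cramér–Rao inequality and Lemma A.1(a) give $c\mathbf I\preceq\mathcal I_\pi\preceq L_\pi\mathbf I$.

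The optimal schedules of [1] are symmetric, with eigenvalues $\omega_t^2\iota/(\beta_t^2\sigma^{-2}+\omega_t^2\iota)$. Here $\iota$ is an eigenvalue, a diagonal entry or the normalised trace of $\mathcal I_\pi$. The denominator is at least $\min(\sigma^{-2},c)$, so Assumption 3 holds.

**Spectral gap.** Write $\varrho=\varrho_{t,x}=e^{-U}$, $\omega=\omega_t$ and $\eta=\eta_0\omega^2/d$. For the proposal $y'=y-\eta\nabla U(y)+\sqrt{2\eta}Z$, put $\Delta=y'-y$ and $\Theta=\nabla U(y')-\nabla U(y)$. Expanding the Gaussian densities shows that the log acceptance ratio equals

$$\big[U(y)-U(y')+\langle\nabla U(y'),\Delta\rangle\big]-\sqrt{\eta/2}\,\langle Z,\Theta\rangle-\tfrac\eta4|\Theta|^2.$$

Since $U+\chi$ is $c\omega^{-2}$-strongly convex and $\chi,\nabla\chi$ are bounded, the bracket is at least $c\omega^{-2}|\Delta|^2-C$. The other two terms sum to at least $-|Z|^2/(2d)-\eta d|\Theta|^2/2$, and $|\Theta|\le C\omega^{-2}|\Delta|$.

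For small $\eta_0$, the log ratio is therefore at least $-C-|Z|^2/(2d)$. Thus the acceptance probability is at least $c$ on the event $|Z|^2\le10d$, which has probability at least $0.9$.

If two starting points are within $r=\sqrt\eta/2$, their proposal means are within $\sqrt\eta$. Their proposal laws are then within $0.3$ in total variation. Their transition laws consequently overlap in mass at least $c(0.7-0.2)=:c_1$. The same holds for the reversible two-step kernel $\mathsf P=\mathsf K^2$.

An $m$-strongly log-concave law $\varrho'$ satisfies

$$\varrho'(E_3)\ge c\sqrt m\operatorname{dist}(E_1,E_2)\,\varrho'(E_1)\,\varrho'(E_2)$$

for every measurable partition $E_1,E_2,E_3$, with $c$ absolute [23]. By bounded perturbation, $\varrho$ satisfies this inequality with $c\omega^{-1}$ in place of $c\sqrt m$.

Given $E$ with $\varrho(E)\le1/2$, take

$$E_1=\{y\in E:\mathsf P(y,E^c)<c_1/2\},\qquad E_2=\{y\notin E:\mathsf P(y,E)<c_1/2\},$$

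and let $E_3$ be the rest. The sets $E_1$ and $E_2$ are at distance at least $r$, and the stationary flow out of $E$ is at least $c_1\varrho(E_3)/4$. Either $\varrho(E_3)\ge\varrho(E)/2$, or else $\varrho(E_1)\ge\varrho(E)/2$ and $\varrho(E_2)\ge1/4$. It follows that $\mathsf P$ has conductance $\Phi\ge c\sqrt{\eta_0/d}$.

By Cheeger's inequality [24], the gap of $\mathsf P$ is at least $\Phi^2/8$. As $\mathsf K$ is self-adjoint, its squared norm on centred functions is at most $1-c\eta_0/d$.

**Initialisation.** At $t=0$, average the inequality

$$U(y)\le U(y')+\langle\nabla U(y'),y-y'\rangle+C|y-y'|^2$$

over $y'\sim\varrho$. The first term gives the entropy of $\varrho$, which is at most $Cd$ by the covariance bound. The second gives $-d$. Hence $\log(q_0/\varrho)(y)\le C(d+|x|^2+|y|^2)$.

Both $|x|^2$ and $|y|^2$ are at most $C(d+\log NK)$, outside sets of $\mu_0$-measure $K^{-10}$ and $q_0$-measure $1/(8NK)$ respectively. This proves the first claim.

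It also shows that $q_0$ is within $1/(8NK)$ in total variation of a law bounded by $2e^\kappa\varrho$. After $\lceil(\kappa+\log8NK)/g\rceil$ moves, the resulting law $q$ is within $1/(4NK)$ of $\varrho$. Therefore $q(\{q>2\varrho\})\le1/(2NK)$. ∎

## C Comparison with Exact Scores (Proof of Proposition 2)

### C.1 Good paths

Write the exact-score transition as $\mathcal N(F_k(x_k),v\mathbf I)$. In all three cases, $c\tau\le v\le C\tau$ and $|F_k(x)-x|\le C\tau[x]$. Given the ensemble, the DPSMC transition is $\mathcal N(F_k(x_k)+\sqrt v\,e_k,v\mathbf I)$, where the error $e_k$ is as follows.

- For $k<k_*$, $e_k=\hat\rho_k(\psi_k)$, where $\psi_k$ is determined by $x_k$, is $\rho_k$-centred, and is $C\sqrt\tau$-Lipschitz. Indeed, Assumption 3 makes $\phi_{t,x}$ a $C\beta_t$-Lipschitz function, and this cancels the factor $1/\beta_k$ in the SI update. The case $\beta_0=0$ is immediate.
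- For $k\ge k_*$, $e_k$ is a function of $x_k$. Lemma A.1(c) and $\beta_k^2\ge1/2$ give $|e_k|^2\le C\tau\zeta[x_k]^2$.

For a path $x$, set $\xi_k=(x_{k+1}-F_k(x_k))/\sqrt v$. Under $Q^\star$ these are independent standard Gaussians. Let $\mathbb P^x$ be the law of the particle recursion run along the fixed path $x$. Integrating out the particles gives

$$\frac{dQ}{dQ^\star}(x)=\mathbb E^x\prod_{k<K}\Lambda_k,\qquad\Lambda_k=\exp\big(\langle\xi_k,e_k\rangle-|e_k|^2/2\big).\tag{7}$$

Call $x_{0:k}$ *good* if $x_0$ is not exceptional in Assumption 4(b), and all of $|x_0|,\dots,|x_k|$ and $|\xi_0|,\dots,|\xi_{k-1}|$ are at most $C_1\sqrt D$. Let $\mathcal A$ be the set of good paths $x_{0:K}$.

By Lemma A.1(a) and (6), each of these norms has $L^p(P)$ norm at most $C\sqrt{d+p}$. Markov's inequality with $p=12\ell$ gives, for $C_1$ large,

$$P(\mathcal A^c)\le K^{-10}+(2K+1)e^{-12\ell}\le2K^{-10}.$$

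For $k<k_*$, define

$$\delta_k=C_2\sqrt{\tau D\ell}/\omega_k,$$

where $C_2\geq1$ is fixed in the next lemma. This sequence is nondecreasing. For $C_0$ large, (4) gives $K^{-1/2}\le\delta_k\le g/20$.

**Lemma C.1.** *Let $k<k_*$ and let $x_{0:k+1}$ be good. There are sets $\Omega'_k\subset\Omega_k\subset\mathbb R^d$, with $\Omega_k$ determined by $x_k$ and $\Omega'_k$ by $(x_k,x_{k+1})$, such that:*

1. *$|\psi_k|\le C\sqrt{\tau D}\le\delta_k$ on $\Omega_k$;*
2. *$|\langle\xi_k,\psi_k\rangle|\le\delta_k$ and $|\log G_{k+1}|\le\delta_k$ on $\Omega_k'$;*
3. *the complement of $\Omega_k'$ has $\rho_k$-measure at most $e^{-20\ell}$ and $\rho_{k+1}$-measure at most $e^{-8\ell}$.*

*Proof.* Put $m=m_{t_k}(x_k)$ and $\theta^2=\tau D/\omega_k^2\le1/C_0$. Since $\omega_k^2\ge\zeta\ge C_0h$, we have $\omega_{k+1}^2\ge\omega_k^2/2$. The function $\log G_{k+1}$ is quadratic:

$$\log G_{k+1}(y)=\langle z,y-m\rangle-\tfrac12(s_{k+1}-s_k)|y-m|^2+z_0.$$

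Here $0\le s_{k+1}-s_k\le Ch\omega_k^{-4}$, and

$$\sigma^2z=\frac{\beta_{k+1}}{\omega_{k+1}^2}\big(x_{k+1}-x_k-(\beta_{k+1}-\beta_k)m\big)+\Big(\frac{\beta_{k+1}}{\omega_{k+1}^2}-\frac{\beta_k}{\omega_k^2}\Big)(x_k-\beta_km).$$

On a good path, $|x_{k+1}-x_k|\le C\sqrt{\tau D}$. The second coefficient is at most $Ch\omega_k^{-4}$. Lemma A.1(b) therefore gives $|z|\le C\theta/\omega_k$.

The constant $z_0$ is determined by $\rho_k(G_{k+1})=1$. Jensen's inequality gives $z_0\le C\theta^2$. The exponential bound in Lemma A.1(a) gives $z_0\ge-C\theta^2$, and then $\rho_k(G_{k+1}^2)\le e^{C\theta^2}\le e$.

Let $\Omega_k=\{|y-m|\le C\omega_k\sqrt D\}$. Let $\Omega_k'$ be its subset on which $|\langle z,y-m\rangle|$ and $|\langle\xi_k,\psi_k(y)\rangle|$ are at most $C\theta\sqrt\ell$. Both inner products are centred and $C\theta/\omega_k$-Lipschitz in $y$. By Lemma A.1(a), for $C$ large, each of the three conditions fails with $\rho_k$-probability at most $e^{-22\ell}$.

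This proves the first bound in item 3. The second follows by Cauchy–Schwarz. On $\Omega_k$ we have $|\psi_k(y)|\le C\sqrt\tau\int|y-y'|\rho_k(dy')\le C\sqrt{\tau D}$, and the quadratic term of $\log G_{k+1}$ has size at most $C\theta^2$. Items 1 and 2 follow for $C_2$ large. ∎

### C.2 The mean ensemble given the trajectory

We discard the unlikely event that a particle leaves these sets. Define the following events.

- $H_{-1}$: all initial particles lie in $\{q_0\le e^\kappa\rho_0\}$.
- $H_k$ for $0\le k<k_*$: all particles $Y_k^i$ lie in $\Omega_k'$.
- $H_k$ for $k\ge k_*$: the whole space.

Define probability measures $\mathbb P_k$ and numbers $r_k$ by

$$d\mathbb P_k\propto\mathbf 1_{H_{-1}}\prod_{n=0}^{k-1}\Lambda_n\mathbf 1_{H_n}\,d\mathbb P^x,\qquad r_k=\mathbb E_k[\Lambda_k\mathbf 1_{H_k}].$$

The law of the $k$th ensemble under $\mathbb P_k$ depends only on $x_{0:k}$. By (7) and Assumption 4(b),

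$$\frac{dQ}{dQ^\star}(x)\ge(1-1/K)\prod_{k<K}r_k\qquad(x\in\mathcal A).\tag{8}$$

We follow both the weighted and the unweighted mean ensemble:

$$\mathbb E_k\hat\rho_k=f_k\rho_k,\qquad\mathbb E_k\frac1N\sum_i\delta_{Y_k^i}=\bar f_k\rho_k.$$

The second is needed because adaptive resampling can retain particles of very small weight. Put $a_k=\|f_k-1\|_{\rho_k}$, $\bar a_k=\|\bar f_k-1\|_{\rho_k}$ and $a_*=2Ne^\kappa$.

**Lemma C.2.** *If $k<k_*$ and $x_{0:k}$ is good, then*

$$a_k\le(1-g/2)^ka_*+40\delta_k/g,\qquad\bar a_k\le6a_*/g.\tag{9}$$

*If $x_{0:k+1}$ is also good, then $\mathbb P_k(H_k^c)\le K^{-8}$ and $r_k\ge1/2$.*

*Proof.* At $k=0$ we have $\bar f_0\le2e^\kappa$ and $f_0\le N\bar f_0$, so (9) holds. Suppose it holds at $k$, let $x_{0:k+1}$ be good, and write $\delta=\delta_k$.

*Discarded mass.* A union bound, Cauchy–Schwarz and Lemma C.1 give

$$\mathbb P_k(H_k^c)\le N(1+\bar a_k)e^{-10\ell}\le14N^2e^\kappa g^{-1}e^{-10\ell}\le e^{-8\ell}\le K^{-8}.$$

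On $H_k$, the vector $e_k$ is a convex combination of values of $\psi_k$ on $\Omega_k'$. Hence $|\log\Lambda_k|\le2\delta$ there, and $e^{-3\delta}\le r_k\le e^{2\delta}$. This proves the last two claims.

It also shows that $d\mathbb P_{k+1}/d\mathbb P_k$ lies between $e^{-5\delta}\mathbf 1_{H_k}$ and $e^{5\delta}\mathbf 1_{H_k}$. This density is a function of the $k$th ensemble. It therefore leaves the conditional laws of the subsequent resampling and move unchanged.

*Weighted ensemble.* Define $f^\circ$ by $\mathbb E_k[\mathbf 1_{H_k}\hat\rho_k]=f^\circ\rho_k$. Then $0\le f^\circ\le f_k\mathbf 1_{\Omega_k'}$ and $\rho_k(f^\circ)\ge1-K^{-8}$. Expanding the square gives

$$\|f^\circ-1\|_{\rho_k}^2\le a_k^2+2K^{-8}.$$

Let $\tilde f\rho_{k+1}$ be the mean weighted ensemble under $\mathbb P_{k+1}$ just before the move. Resampling preserves the conditional mean of the ensemble and keeps the particles in $\Omega_k'$. Reweighting changes each normalised weight by a factor in $[e^{-2\delta},e^{2\delta}]$. Changing the reference measure to $\rho_{k+1}$ contributes a factor in $[e^{-\delta},e^\delta]$. Together with the bound on $d\mathbb P_{k+1}/d\mathbb P_k$, this gives

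$$e^{-8\delta}f^\circ\le\tilde f\le e^{8\delta}f^\circ.$$

Now $\rho_{k+1}\le e^\delta\rho_k$ on $\Omega'_k$, and $\tilde f$ vanishes outside that set. Using $K^{-4}\le\delta\le1/20$,

$$\|\tilde f-1\|_{\rho_{k+1}}\le e^{\delta/2}\big[e^{8\delta}(a_k+\sqrt2K^{-4})+e^{8\delta}-1\big]+K^{-4}\le e^{9\delta}a_k+20\delta.$$

The move acts on densities through the adjoint kernel, which also contracts centred functions by $1-g$. Since $\delta\le g/20$, we have $(1-g)e^{9\delta}\le1-g/2$. Therefore

$$a_{k+1}\le(1-g/2)a_k+20\delta_k.$$

As $\delta_k$ is nondecreasing, the first bound in (9) follows at $k+1$.

*Unweighted ensemble.* After the resampling stage, the unweighted ensemble has conditional mean either $\hat\rho_k$ or $N^{-1}\sum_i\delta_{Y_k^i}$. In both cases it is at most their sum. Its mean under $\mathbb P_{k+1}$ thus has $\rho_{k+1}$-density at most $e^{6\delta}(f_k+\bar f_k)\mathbf 1_{\Omega_k'}$.

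This density has $L^2(\rho_{k+1})$ norm at most $e^{7\delta}(a_k+\bar a_k+2)$, and centring does not increase the norm. Since $a_k+2\le a_*+4\le3a_*$, the move gives

$$\bar a_{k+1}\le(1-g/2)(\bar a_k+3a_*)\le6a_*/g.\qquad∎$$

### C.3 The cost of one step

Let $k_0=\lceil2\ell/g\rceil$, and let $\mathrm E_\xi$ denote integration over $\xi_k\sim\mathcal N(0,\mathbf I)$.

**Lemma C.3.** *For good $x_{0:k}$, we have $\mathrm E_\xi[\mathbf 1\{x_{0:k+1}\text{ good}\}/r_k]\le e^{c_k}$, where*

$$c_k=\begin{cases}C\tau D,&k<\min(k_0,k_*),\\ C\tau^2D\ell/g^2,&k_0\le k<k_*,\\ C\tau\zeta D,&k\ge k_*.\end{cases}$$

*Proof.* For $k\ge k_*$, $r_k=\Lambda_k$ and $\mathrm E_\xi[1/\Lambda_k]=e^{|e_k|^2}$, which gives the claim.

Let $k<k_*$. We may assume that a good extension exists. Put

$$\tilde e=e_k\mathbf 1\{\text{all }Y_k^i\in\Omega_k\},\qquad\tilde\Lambda=e^{\langle\xi_k,\tilde e\rangle-|\tilde e|^2/2},\qquad\tilde r=\mathbb E_k\tilde\Lambda.$$

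The law of $\tilde e$ under $\mathbb P_k$ does not depend on $\xi_k$, and $|\tilde e|^2\le C\tau D\le1$. Let $\tilde e'$ be an independent copy. Gaussian integration, and the bound $e^u\le1+u+u^2$ for $|u|\le1$, give

$$\mathrm E_\xi\tilde r=1,\qquad\mathrm E_\xi(\tilde r-1)^2=\mathbb Ee^{\langle\tilde e,\tilde e'\rangle}-1\le|\mathbb E_k\tilde e|^2+\mathbb E\langle\tilde e,\tilde e'\rangle^2.$$

For a good extension, Lemma C.2 gives

$$0\le\tilde r-r_k=\mathbb E_k[\tilde\Lambda\mathbf 1_{H_k^c}]\le K^{-4}(\mathbb E_k\tilde\Lambda^2)^{1/2}.$$

Moreover, $\mathrm E_\xi\mathbb E_k\tilde\Lambda^2\le e$. Since $r_k\ge1/2$,

$$\frac1{r_k}=2-r_k+\frac{(1-r_k)^2}{r_k}\le\big[2-\tilde r+4(1-\tilde r)^2\big]+(\tilde r-r_k)+4(\tilde r-r_k)^2.$$

The bracket is positive for every real $\tilde r$, so we may integrate it over all $\xi_k$. We obtain

$$\mathrm E_\xi\big[\mathbf 1\{x_{0:k+1}\text{ good}\}/r_k\big]\le1+4|\mathbb E_k\tilde e|^2+4\mathbb E\langle\tilde e,\tilde e'\rangle^2+CK^{-4}.\tag{10}$$

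The right side is always at most $1+C\tau D$, which covers $k<k_0$.

For $k\ge k_0$ we have $(1-g/2)^ka_*\le2/K$, so (9) gives $a_k\le42\delta_k/g\le3$. For a unit vector $u$, Cauchy–Schwarz, Jensen's inequality and Lemma A.1(a) give

$$|\mathbb E_k\langle u,e_k\rangle|=|\rho_k((f_k-1)\langle u,\psi_k\rangle)|\le Ca_k\sqrt\tau\,\omega_k\le C\tau\sqrt{D\ell}/g,$$

$$\mathbb E_k\langle u,e_k\rangle^2\le\rho_k(f_k\langle u,\psi_k\rangle^2)\le C\tau.$$

The second bound implies $|\mathbb E_k(e_k-\tilde e)|\le C\sqrt\tau K^{-4}$. It also implies $\mathbb E\langle\tilde e,\tilde e'\rangle^2\le C\tau\,\mathbb E|\tilde e'|^2\le C\tau^2D$. Substituting these estimates in (10) completes the proof. ∎

*Proof of Proposition 2.* Apply (8) and integrate out $\xi_{K-1},\dots,\xi_0$ in turn. Lemma C.3 gives

$$\log\mathbb E_{Q^\star}\Big[\mathbf 1_{\mathcal A}\frac{dQ^\star}{dQ}\Big]\le\frac2K+\sum_kc_k.$$

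Both schedules satisfy $\omega_t\ge c(1-t)$, so $K-k_*\le CK\sqrt\zeta$. Since $K\tau=\Gamma$,

$$\sum_kc_k\le C\frac{\tau D\ell}g+C\Gamma\frac{\tau D\ell}{g^2}+C\Gamma D\zeta^{3/2}.$$

Condition (4) gives the result. ∎

## D Overall Algorithm Error (Proof of Theorem 1)

We may assume $\mathcal E_0<\infty$. Let $p=P(\mathcal A^c)\le2K^{-10}$, $P_{\mathcal A}=P(\cdot\mid\mathcal A)$ and $\mathcal K=\mathrm{KL}(P_{\mathcal A}\|Q)$.

**Good paths.** Jensen's inequality gives

$$\mathcal K=\mathrm{KL}(P_{\mathcal A}\|Q^\star)+\mathbb E_{P_{\mathcal A}}\log\frac{dQ^\star}{dQ}\le2\,\mathrm{KL}(P_{\mathcal A}\|Q^\star)+\log\mathbb E_{Q^\star}\Big[\mathbf 1_{\mathcal A}\frac{dQ^\star}{dQ}\Big].$$

Splitting $\mathrm{KL}(P\|Q^\star)$ over $\mathcal A$ and its complement gives

$$(1-p)\,\mathrm{KL}(P_{\mathcal A}\|Q^\star)\le\mathrm{KL}(P\|Q^\star)-p\log p-(1-p)\log(1-p).$$

By Lemma A.2 and Proposition 2,

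$$\mathcal K\le3\mathcal E_0+C\Gamma(\zeta+D\zeta^{3/2}).\tag{11}$$

**Remaining paths.** A crude lower bound on $p_1$ suffices here. By data processing, $Q(\mathcal A)\ge e^{-\mathcal K}$. Hence $|X_{K-1}|\le C\sqrt D$ with $Q$-probability at least $e^{-\mathcal K}$.

Since $\omega_{K-1}^2\le Ch<\zeta$, the last step uses the target score. On the event just described, it is Gaussian with mean of norm at most $C\sqrt D$ and variance $v\in[c/K,C]$. Also, integrating the smoothness inequality for $V$ shows that $\log\pi(y)\le Cd$. Therefore

$$\log\frac{\pi(y)}{p_1(y)}\le\mathcal K+CK(|y|^2+D).$$

Let $\pi'$ and $\pi''$ be the laws of $x_K$ under $P(\cdot\mid\mathcal A)$ and $P(\cdot\mid\mathcal A^c)$. Then $\pi=(1-p)\pi'+p\pi''$, so $\pi''\le\pi/p$. By Cauchy–Schwarz and $D\le K$,

$$p\,\mathrm{KL}(\pi''\|p_1)\le p\log(1/p)+p\mathcal K+CKD\sqrt p\le p\mathcal K+CK^{-3}.$$

Data processing gives $\mathrm{KL}(\pi'\|p_1)\le\mathcal K$. By convexity, $\mathrm{KL}(\pi\|p_1)\le\mathcal K+CK^{-3}$, and (11) finishes the proof. ∎

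## E Error without Mixing (Proof of Theorem 2)

Let $\mathbb Q$ be the joint law of all variables in the algorithm up to step $K$. Put $\bar G=N^{-1}\sum_iG_0(Y_0^i)$. Define a comparison law $\mathbb M$ by three changes.

- $U_0$ has its exact law.
- Given $U_0$, the initial particles are conditioned on $\bar G\ge1/2$.
- Step (5) is replaced by a draw from the mixture $\sum_iw^i\mathcal N(U_k+\Delta_kY^i,\Delta_k\mathbf I)$, where $(w^i,Y^i)$ is the ensemble after the resampling stage.

Let $\Pi_k=\mathbb E_{\mathbb M}[\delta_{U_k}\otimes\hat\rho_k]$. Let $\Pi_k^\star$ be the law of $(s_kY+W_{s_k},Y)$ with $Y\sim\pi$.

**An exact recursion.** The step from $\Pi_k$ to $\Pi_{k+1}$ is linear, by a cancellation of the kind that underlies particle MCMC [25]. Given $U_{k+1}=u'$, the new weight of particle $i$ is

$$\frac{w^i\,\mathcal N(u';U_k+\Delta_kY^i,\Delta_k\mathbf I)}{\sum_nw^n\,\mathcal N(u';U_k+\Delta_kY^n,\Delta_k\mathbf I)}.$$

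The denominator is the conditional density of $U_{k+1}$ under $\mathbb M$, so it cancels when we take expectations. Since resampling is unbiased, $\Pi_{k+1}=\Pi_k\mathsf T_k$. Here $\mathsf T_k$ takes $(u,y)$, draws $u'\sim\mathcal N(u+\Delta_ky,\Delta_k\mathbf I)$, and then moves $y$ with the kernel at $(s_{k+1},u')$.

Invariance of that kernel gives $\Pi_{k+1}^\star=\Pi_k^\star\mathsf T_k$. Hence any constant upper and lower bounds on $d\Pi_0/d\Pi_0^\star$ persist at all later steps.

**The initial step.** Fix $U_0$. By exchangeability, $\mathbb E[\mathbf 1_{\bar G\ge1/2}\hat\rho_0]$ has $\rho_0$-density

$$f(y)=\mathbb E\big[\mathbf 1_{\bar G\ge1/2}/\bar G\mid Y_0^1=y\big].$$

For $z\ge0$ we have $|\mathbf 1_{z\ge1/2}/z-(2-z)|\le8(1-z)^2$. Given $Y_0^1=y$, the mean of $\bar G-1$ has size at most $B/N$, and its second moment is at most $2B/N$. Thus $|f-1|\le\eta:=17B/N\le0.17$. After normalising and applying the recursion,

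$$(1-\eta)\,\Pi_k^\star\le\Pi_k\le\frac{1+\eta}{1-\eta}\,\Pi_k^\star\qquad\text{for all }k.\tag{12}$$

The weights are nonnegative, with mean one and second moment at most $B$. The Chernoff bound with $e^{-z}\le1-z+z^2/2$ gives $\Pr(\bar G<1/2)\le e^{-N/(8B)}$. The conditioning therefore costs at most $CB^2/N^2$ in KL divergence.

**Mixture against Gaussian.** For a finitely supported law $\hat\rho$ with mean $\hat m$, and any point $y_0$,

$$\mathrm{KL}\Big(\int\mathcal N(\Delta y,\Delta\mathbf I)\hat\rho(dy)\,\Big\|\,\mathcal N(\Delta\hat m,\Delta\mathbf I)\Big)\le\min\Big\{\frac\Delta2\hat\rho(|y|^2),\frac{\Delta^2}4\hat\rho(|y-y_0|^4)\Big\}.\tag{13}$$

The first bound is convexity. The second is a form of an inequality in [15], and we include the argument.

Observe $Y\sim\hat\rho$ through $rY+W_r$. The posterior mean $M_r$ is a martingale whose diffusion matrix is the posterior covariance $\Sigma_r$ [19]. Since $\|\Sigma_r\|_F\le\operatorname{Tr}\Sigma_r$, Jensen's inequality gives $\mathbb E\|\Sigma_r\|_F^2\le\hat\rho(|y-y_0|^4)$. Hence $\mathbb E|M_r-\hat m|^2\le r\hat\rho(|y-y_0|^4)$. By Girsanov's theorem, the divergence is at most $\frac12\int_0^\Delta\mathbb E|M_r-\hat m|^2dr$, which proves (13).

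Apply (13) with $y_0=U_k/s_k$, using only the first bound if $s_k=0$. Both bounds are linear in $\hat\rho$, so their expectations are controlled by (12). Under $\Pi_k^\star$, $|y|^2$ has mean $M_2$, and $|y-u/s_k|^4$ has mean $d(d+2)/s_k^2$. The chain rule gives

$$\mathrm{KL}(\mathbb M\|\mathbb Q)\le\mathrm{KL}(\mu_0\|p_0)+C\frac{B^2}{N^2}+C\sum_{k<K}\min\Big\{\Delta_kM_2,\frac{d^2\Delta_k^2}{s_k^2}\Big\}.\tag{14}$$

**Conclusion.** Let $\mathsf p,\mathsf m,\mathsf q$ be the laws of $U_K$ under the exact process, $\mathbb M$ and $\mathbb Q$. Put $a=d\mathsf p/d\mathsf m$ and $b=d\mathsf m/d\mathsf q$. By (12), $|a-1|\le2\eta$. The function $\varphi(z)=z\log z-z+1$ satisfies $0\le\varphi(z)\le(z-1)^2$ and

$$\varphi(ab)=a\varphi(b)+b\varphi(a)+(a-1)(b-1).$$

Integrating against $\mathsf q$ and using Pinsker's inequality,

$$\mathrm{KL}(\mathsf p\|\mathsf q)\le2\,\mathrm{KL}(\mathsf m\|\mathsf q)+4\eta^2+2\eta\sqrt{2\,\mathrm{KL}(\mathsf m\|\mathsf q)}\le3\,\mathrm{KL}(\mathbb M\|\mathbb Q)+6\eta^2.$$

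Finally, a draw from the exact posterior given $U_K\sim\mathsf p$ has law $\pi$. The algorithm draws from $\mathcal N(U_K/s_K,\mathbf I/s_K)$ instead. The posterior has density proportional to $e^{-V}$ with respect to this Gaussian. By the Gaussian log-Sobolev inequality, the expected divergence between them is at most $\pi(|\nabla V|^2)/(2s_K)\le L_\pi d/(2s_K)$. The chain rule, data processing and (14) complete the proof. ∎
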